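\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathbf i}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\bI}{\mathbf I}
\newcommand{\bF}{\mathbf F}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{Exact simulation of stationary Gaussian sequences at the cost of the Fast Fourier Transform, with no embedding condition}
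\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circulant embedding simulates $n$ values of a stationary Gaussian sequence exactly in $\cO(n\log n)$ operations, provided that a certain circulant matrix is non-negative. We prove that the same cost is attained without this proviso for every non-deterministic sequence. The result extends to multivariate sequences of full rank, hence to complex sequences with prescribed covariance and pseudo-covariance, and to band-limited sequences. We only assume that the spectrum is a finite union of arcs, on which some positive power of $|\log\det f|$ is integrable, $f$ being the spectral density. The sampler is a fixed linear map of $\cO(n)$ independent Gaussian variables. It uses Fourier transforms of total length $\cO(n)$, and it is prepared once, from the covariances, in $\cO(n\log^4n)$ operations. In contrast, we exhibit a non-deterministic sequence all of whose non-negative circulant embeddings have size at least $\exp(cn^{1/6})$.
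\end{abstract}

\section{Introduction}

Monte Carlo studies and the parametric bootstrap require many long sample paths from a single stationary Gaussian model. The standard tool is the circulant embedding method of \citet{DH} and \citet{WC}. The covariance matrix $\bG$ of $n$ consecutive values is placed in the corner of a circulant matrix, and each path then costs one Fast Fourier Transform (FFT). Complex sequences were treated by \citet{Per} and \citet{CP}, multivariate ones by \citet{CW} and \citet{HPA}, and complex sequences with a given pseudo-covariance by \citet{SP}.

The method is exact only if the circulant matrix is non-negative. This is known under convexity or sign conditions on the covariance \citep{DN,Cr}, which \citet{CP} adapted to the complex case. It also holds for large embeddings when the covariance is summable and the spectral density is positive definite \citep{HPA}. Otherwise, one either discards the negative eigenvalues and loses exactness, or enlarges the matrix. A positive definite Toeplitz matrix always has a non-negative embedding if the new entries are free \citep{DMS}, but it may be very large. The range of models that admit exact simulation in $\cO(n\log n)$ operations has thus remained unclear; see the conclusion of \citet{SP}.

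Methods that apply to every covariance are slower or approximate. Cholesky factorization costs $\cO(n^2)$ per path. Carath\'eodory's decomposition writes the path as a sum of $n$ harmonics with independent amplitudes and irregular frequencies. This sum can be approximated by a non-uniform FFT \citep{DR}. Its exact evaluation is a transposed multipoint evaluation, which takes $\cO(n\log^2n)$ operations, or $\cO(n\log^2n/\log\log n)$ by the technique of \citet{vdH}.

Our main result, Theorem~\ref{thm:main}, is that exact simulation at the cost of a bounded number of FFTs is possible for every non-deterministic sequence, and for a large class of deterministic ones. No assumption is made on the shape or decay of the covariance, or on the condition number of $\bG$, which may be exponential in $n$. To our knowledge this is new even for real scalar sequences.

The proof has two ingredients. First, given frequencies that interlace a Fourier grid, there is a circulant noise whose Fourier transforms at these frequencies are exactly independent. Filtering this noise produces the required sum of harmonics, and the amplitudes are never computed. Second, each frequency in excess in a cell of the grid forces an extremely small eigenvalue of $\bG$. A weak form of Szeg\H o's condition makes such eigenvalues rare, so almost all frequencies can be dealt into a few interlacing groups.

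Section~\ref{sec:back} fixes the notation and gives examples. Section~\ref{sec:sim} describes the algorithms, and Section~\ref{sec:cost} bounds their cost. Section~\ref{sec:app} applies the results and compares them with circulant embedding. All proofs are in the Appendix.

\section{Background and notation}\label{sec:back}

Fix $d\ge1$. Let $\{Z(t)\}_{t\in\Z}$ be a centered stationary Gaussian sequence, either circularly-symmetric with values in $\C^d$, or with values in $\R^d$. Write
\[
 \gamma(\tau)=\E\{Z(t+\tau)Z(t)^*\}=\int_\T z^\tau\,d\mu(z),
 \qquad d\mu(e^{\ii\theta})=f(\theta)\frac{d\theta}{2\pi}+d\mu_{\rm sing},
\]
where $\T$ is the unit circle and $\mu$ is the matrix spectral measure. Put $N=nd$ and $v(z)=(1,z,\dots,z^{n-1})^\top$. The covariance matrix of $Z(0),\dots,Z(n-1)$ is the $N\times N$ matrix
\[
 \bG=\{\gamma(s-t)\}_{0\le s,t<n}=\int_\T v(z)v(z)^*\otimes d\mu(z).
\]
We write $\preceq$ for the usual order on Hermitian matrices, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Our assumption is the following.

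\begin{quote}
\textbf{(S)} The measure $\mu$ is carried by a set $K$, which is $\T$ or a non-empty finite union of closed arcs of positive length, and for some $\alpha\in(0,1]$,
\[
 \int_{e^{\ii\theta}\in K}|\log\det f(\theta)|^\alpha\,d\theta<\infty .
\]
\end{quote}
The singular part of $\mu$ on $K$ is arbitrary. For $K=\T$ and $\alpha=1$, this is Szeg\H o's condition. It holds if and only if the error of prediction from the infinite past has a non-singular covariance \citep{WM}. For $d=1$, this just means that $Z$ is non-deterministic.

A \emph{linear sampler} for $\bG$ is a fixed list of additions and multiplications by stored complex constants which evaluates $\xi\mapsto\bF\xi$, for a matrix $\bF$ with $\bF\bF^*=\bG$. If the inputs are independent standard circular normal variables, the output is circular normal with covariance $\bG$. When $\bG$ is real, $\sqrt2\re(\bF\xi)$ and $\sqrt2\im(\bF\xi)$ are two independent real paths. It is thus enough to treat the circular case.

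We say that a computation has \emph{size $(L_1,L_2)$} if it consists of FFTs whose lengths are powers of two adding up to $\cO(L_1)$, and of $\cO(L_2)$ other operations. For example, multiplication by a fixed polynomial, in degrees $\cO(L)$, has size $(L,L)$. Arithmetic is exact, as in the usual analysis of circulant embedding. In the \emph{preparation} of the stored constants, we also allow divisions, conjugation, comparisons, radicals of positive numbers and roots of unity. Implicit constants may always depend on $d$.

\begin{example}[Complex fractional Gaussian noise]\label{ex:fgn}
The increments of the circular complex fractional Brownian motion of \citet{CP} have covariance
\begin{equation}\label{eq:fgn}
 \gamma(\tau)=\sigma^2\{1-\ii\eta\sign(\tau)\}\left(|\tau-1|^{2H}-2|\tau|^{2H}+|\tau+1|^{2H}\right),
\end{equation}
where $\sigma>0$, $H\in(0,1)\setminus\{1/2\}$ and $|\eta|\le|\tan(\pi H)|$.
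\end{example}

\begin{example}[Prescribed pseudo-covariance]\label{ex:imp}
The law of a complex scalar sequence that is not circular depends on $\gamma$ and on $h(\tau)=\E\{Z(t+\tau)Z(t)\}$. Giving both amounts to giving the covariance of $(\re Z,\im Z)$, a real sequence with $d=2$.
\end{example}

\begin{example}[Band-limited sequences]\label{ex:band}
Let $0<a<\pi$. The fading model of \citet{Cl} has covariance $J_0(a\tau)$ and spectral density $2(a^2-\theta^2)^{-1/2}$ on $(-a,a)$. Other densities on this band are the constant one and $\exp\{-1/(a^2-\theta^2)\}$.
\end{example}

\section{Simulation through filtered circulant noises}\label{sec:sim}

In this section, $\bG$ is any positive definite block Toeplitz matrix and $n\ge2$. A linear change of coordinates in $\C^d$ lets us assume that $\gamma(0)=\bI_d$.

\subsection{Simulation on the whole circle}

The algorithm has three parameters: two powers of two $m\le n$ and $b\ge2$, and an integer $k\ge1$. Steps 0 and 1 belong to the preparation.

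\medskip\noindent{\sc Algorithm 1.}

\noindent{\it Step 0.} Decompose $\bG$ by the following result. It is a version of Carath\'eodory's theorem that needs only finitely many operations: the error made in locating the frequencies is absorbed by a remainder which can be embedded.

\begin{proposition}\label{prop:dec}
In $\cO[n\log^2n\{\log^2n+\log\log(3/\det\bG)\}]$ operations, one can compute a set $S\subset\T$ of at most $N$ points, $d\times d$ matrices $L_\zeta$ and a block Toeplitz matrix $\mathbf R$ such that
\begin{equation}\label{eq:dec}
 \bG=\mathbf R+\sum_{\zeta\in S}v(\zeta)v(\zeta)^*\otimes L_\zeta L_\zeta^*,
\end{equation}
and $\mathbf R$ has a non-negative block circulant embedding with any number $M\ge2n-1$ of blocks per row. Moreover, there exist a list $\zeta_1,\dots,\zeta_N$ of all the points of $S$, with repetitions, and vectors $a_j\in\C^d$ such that
\begin{equation}\label{eq:sand}
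 (1-n^{-3})\bG\preceq\bG':=\sum_{j=1}^Nv(\zeta_j)v(\zeta_j)^*\otimes a_ja_j^*\preceq\bG .
\end{equation}
\end{proposition}

We therefore have to evaluate
\begin{equation}\label{eq:target}
 Z(t)=Z_0(t)+\sum_{\zeta\in S}\zeta^tL_\zeta\boldsymbol\xi_\zeta,\qquad t=0,\dots,n-1,
\end{equation}
where $Z_0$ has covariance $\mathbf R$, the $\boldsymbol\xi_\zeta$ are standard circular normal vectors of $\C^d$, and all are independent.

\medskip\noindent{\it Step 1.} The grid of $m$th roots of unity cuts $\T$ into $m$ open cells. The points of $S$ that lie on the grid form one group. In each cell, keep $k$ points of $S$, or all of them if there are fewer. Deal these into $k$ further groups, each with at most one point per cell. The remaining points of $S$ are called \emph{exceptional}.

\medskip\noindent{\it Step 2.} For each group $S'$, generate the first $m$ terms of $y(t)=\sum_{\zeta\in S'}\xi_\zeta\zeta^t$, with independent standard circular normal $\xi_\zeta$. For the group on the grid, this is one FFT. For the other groups we use the following result.

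\begin{proposition}\label{prop:noise}
Let $\psi$ be a monic polynomial of degree $m$ with one zero in each open cell. Let $w_l=e^{2\ii\pi l/m}$, let $U_0,\dots,U_{m-1}$ be independent standard circular normal variables, and set
\[
 Y(u)=\sum_{l=0}^{m-1}|\psi(w_l)|^{1/2}U_lw_l^u,\qquad
 \widehat Y(\zeta)=\sum_{u=0}^{m-1}Y(u)\zeta^{-u}.
\]
As $\zeta$ runs over the zeros of $\psi$, the variables $\widehat Y(\zeta)$ are independent, with variances $s_\zeta^2=m|\psi'(\zeta)|\,|\zeta^m-1|>0$.
\end{proposition}

We take as zeros of $\psi$ the points of $S'$ and the midpoints of the cells that $S'$ misses. With $\xi_\zeta=\widehat Y(\zeta)/s_\zeta$, we get
\begin{equation}\label{eq:filter}
 y(t)=\sum_{u=0}^{m-1}g(t-u)Y(u),\qquad g(\tau)=\sum_{\zeta\in S'}\zeta^\tau/s_\zeta .
\end{equation}
The filter $g$ is stored, so this has size $(m,m)$. We make $d$ independent draws per group, one for each coordinate of $\boldsymbol\xi_\zeta$.

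\medskip\noindent{\it Step 3.} Assemble \eqref{eq:target}. Say that a sequence, depending linearly on the inputs, has \emph{order $m$} if its generating series is $P/Q$, where $\deg P<m$, $\deg Q\le m$, $Q(0)=1$, and $Q$ is known in advance.

\begin{proposition}\label{prop:tools}
(i) The first $m$ terms of a sequence of order $m$ give its first $L\ge m$ terms, by a computation of size $(L,L)$.

\noindent(ii) Let $y(t)=\sum_\zeta x_\zeta\zeta^t$, the sum being over a fixed set of at most $m$ complex numbers. This sequence has order $m$. By a computation of size $(m,m)$, its first $m$ terms give those of $\sum_\zeta c_\zeta x_\zeta\zeta^t$, for any fixed scalars $c_\zeta$. The same holds for $\sum_\zeta x_\zeta\varrho(\zeta)^t$, where $\varrho$ is the map $z\mapsto z^2$ or a M\"obius map with no pole on the set.

\noindent(iii) The sum of $b$ sequences of order $m$ has order $bm$. Their first $m$ terms give its first $bm$ terms, by a computation of size $(bm,b^2m)$.
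\end{proposition}

Insert the matrices $L_\zeta$, entry by entry, using (ii). Add the groups $b$ at a time using (iii), until one sequence remains, and obtain its first $n$ terms using (i). For exceptional points, draw the $\boldsymbol\xi_\zeta$ directly; they give sequences of order one, which are added two at a time in the same way. Finally add $Z_0$, simulated by circulant embedding with $M<4n$ a power of two.

\medskip
The identity behind Proposition~\ref{prop:noise} is the circular form of the orthogonality of scaled Cauchy matrices with interlacing nodes. It goes back to \citet{Lo} and is familiar in eigenvalue computations \citep{GE}. Proposition~\ref{prop:tools} collects known techniques of computer algebra: see \citet{ASU} and \citet{BSS} for changes of variable, and \citet{vdH} for the use of a large branching factor $b$.

\subsection{Simulation of band-limited sequences}

When $K\ne\T$, the frequencies accumulate at the band edges, and the cells must do the same. Cut $K$ into finitely many closed arcs of length at most $\pi$, with disjoint interiors. An arc with midpoint $z_0$ is the image of $[0,\pi]$ under
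\begin{equation}\label{eq:chart}
 \chi(\varphi)=z_0\,\frac{1+\ii\beta\cos\varphi}{1-\ii\beta\cos\varphi},\qquad 0<\beta\le1 .
\end{equation}

\noindent{\sc Algorithm 2.}

\noindent{\it Step 0.} As in {\sc Algorithm 1}.

\noindent{\it Step 1.} For each arc, replace the points $\chi(\varphi)\in S$, $0<\varphi<\pi$, by $e^{\ii\varphi}$, and form $k+1$ groups as before. Points of $S$ that belong to no group are exceptional.

\noindent{\it Step 2.} Proceed as before in each group. Then move the frequencies from $w=e^{\ii\varphi}$ back to $\chi(\varphi)$, by applying Proposition~\ref{prop:tools}(ii) to the maps
\[
 w\mapsto q=\frac{w-1}{w+1},\qquad q\mapsto q^2,\qquad
 q^2\mapsto x=\frac{1+q^2}{1-q^2},\qquad x\mapsto z_0\frac{1+\ii\beta x}{1-\ii\beta x}.
\]
Here $q=\ii\tan(\varphi/2)$ and $x=\cos\varphi$, so the points remain distinct and meet no pole.

\noindent{\it Step 3.} As in {\sc Algorithm 1}.

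\begin{proposition}\label{prop:exact}
Both algorithms are linear samplers for $\bG$, whatever the parameters. Suppose that there are $G$ groups and $r$ exceptional points, with $Gm=\cO(n)$, and put $\Lambda=1+\log G/\log b$. Then the sampler has $\cO(n)$ inputs and size
\[
 (\Lambda n,\ \Lambda bn+r\log^2n).
\]
Apart from Step 0, its preparation takes $\cO(n\log^2n+\Lambda bn\log n)$ operations.
\end{proposition}

\section{Cost of the algorithms}\label{sec:cost}

Exactness being automatic, the question is how many groups and exceptional points are needed. The answer gives our main result.

\begin{theorem}\label{thm:main}
Assume {\rm(S)} and let $0<\varepsilon\le1$. For every $n\ge2$, the matrix $\bG$ has a linear sampler with $\cO(n)$ inputs, which uses FFTs of total length $\cO(n)$ and $\cO(n\log^\varepsilon n)$ other operations. In particular, each exact sample path costs $\cO(n\log n)$ operations. The sampler is prepared from $\gamma(0),\dots,\gamma(n-1)$ and $K$ in $\cO(n\log^4n)$ operations. The implicit constants depend only on $\mu$ and $\varepsilon$.
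\end{theorem}

There is also a version that is uniform in the covariance. It applies when the model changes with $n$, for instance on finer and finer grids.

\begin{theorem}\label{thm:unif}
Let $A\ge2$ and $0<\varepsilon\le1$. Let $\bG$ be a positive definite block Toeplitz matrix with $\gamma(0)=\bI_d$, having at most $N/\log^2n$ eigenvalues smaller than $\exp(-\log^An)$. Then $\bG$ has a linear sampler with $\cO(n)$ inputs and size $(n,n\log^\varepsilon n)$, prepared within the bound of Proposition~\ref{prop:dec}. The implicit constants depend only on $d$, $A$ and $\varepsilon$.
\end{theorem}

Both theorems rest on a link between crowded cells and small eigenvalues. We call \emph{chart} either the map $\chi(\varphi)=e^{\ii\varphi}$ or a map \eqref{eq:chart}, extended to complex $\varphi$. Let $\omega$ be the image under $\chi$ of the uniform probability on $[0,2\pi]$, and set $T=\int vv^*d\omega$. Define
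\[
 \nu(p)=\#\{\text{eigenvalues of }(T\otimes\bI_d)^{-1}\bG\text{ that are at most }e^{-p}\}.
\]
For the chart $e^{\ii\varphi}$ we have $T=\bI_n$, so these are eigenvalues of $\bG$.

\begin{proposition}\label{prop:crowd}
Assume $\gamma(0)=\bI_d$ and \eqref{eq:sand}. Let $1/n\le\rho\le1/16$, and let $p\ge\max\{45n\rho,\log(560N)\}$ be an integer. Let $I_1,I_2,\dots$ be disjoint subsets of $\T$, each contained in the image under $\chi$ of a closed disc with real center and radius $\rho$. Then
\[
 \sum_i\big(\#\{j:\zeta_j\in I_i\}-pd\big)_+\le\nu(p).
\]
\end{proposition}

\begin{proposition}\label{prop:level}
Assume {\rm(S)} and $\chi(\R)\subset K$. Then $\nu(p)\le Cnp^{-\alpha/2}$ for all $n$ and all $p\ge1$, where $C$ depends only on $\mu$ and $\chi$.
\end{proposition}

The proof of Proposition~\ref{prop:crowd} uses the fact that close frequencies nearly span a space of low dimension. This fact also underlies the low-rank approximation of Toeplitz matrices in \citet{KLMMS}.

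Conversely, no general linear sampler can be of smaller order than the discrete Fourier transform.

\begin{proposition}\label{prop:opt}
Suppose that every $n\times n$ Toeplitz covariance matrix with condition number at most $3$ has a linear sampler with at most $c_n$ operations. Then the discrete Fourier transform of length $n$ can be evaluated, with stored constants, in $\cO(c_n+n)$ operations.
\end{proposition}

\begin{remark}
The FFTs in Theorem~\ref{thm:main} may be performed by any algorithm. The preprint \citet{OAI} gives an exact one with $\cO\{n(\log n)^{1-10^{-13}}\}$ operations. With $\varepsilon=1/2$, the cost per path inherits that bound. None of our proofs depends on it.
\end{remark}

\begin{remark}
Condition (S) excludes purely singular spectra and spectral densities of deficient rank. For an arbitrary positive definite $\bG$, adding all the harmonics by Proposition~\ref{prop:tools}(iii), with $b$ of order $\log n$, gives the bound $\cO(n\log^2n/\log\log n)$ recalled in the introduction. We do not know whether $\cO(n\log n)$ holds in that generality. Also, our results count exact operations. The constants are not optimized, and we make no claim about stability in floating-point arithmetic.
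\end{remark}

\section{Applications}\label{sec:app}

\subsection{The examples revisited}

By \citet[Proposition 5]{ACLP} and aliasing, the spectral density of \eqref{eq:fgn} is a positive multiple of
\[
 |1-e^{\ii\theta}|^2\sum_{j\in\Z}\frac{1+\eta\cot(\pi H)\sign(\theta+2\pi j)}{|\theta+2\pi j|^{2H+1}},\qquad|\theta|\le\pi .
\]
All terms are non-negative, and those with $j=\pm1$ give $f(\theta)\ge c\theta^2$ with $c>0$. Hence (S) holds with $K=\T$ and $\alpha=1$. Taking partial sums, complex fractional Brownian motion is simulated exactly in $\cO(n\log n)$ operations for all parameters of Example~\ref{ex:fgn}, including $|\eta|=|\tan(\pi H)|$.

In Example~\ref{ex:imp}, let $f_\gamma$ and $f_h$ be the spectral densities of $\gamma$ and $h$. The spectral density of $(\re Z,\im Z)$ has determinant $\{f_\gamma(\theta)f_\gamma(-\theta)-|f_h(\theta)|^2\}/4$. If its logarithm is in $L^\alpha(\T)$ for some $\alpha>0$, Theorem~\ref{thm:main} reproduces both $\gamma$ and $h$ exactly. Time reversibility is not needed.

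The three densities of Example~\ref{ex:band} satisfy (S) on their band, the last one for $\alpha<1$. So does any density that is bounded below on finitely many bands and vanishes elsewhere. For band-limited detector noises, \citet{Wo} reports negative eigenvalues that persist when the circulant embedding is enlarged.

\subsection{Comparison with circulant embedding}

Theorem~\ref{thm:main} cannot be obtained from a finer analysis of circulant embedding. The usual embedding already fails in Example~\ref{ex:fgn}, and in general no choice of the additional entries gives a polynomial size.

\begin{proposition}\label{prop:fail}
(i) Let $H\in(1/2,1)$ and
\[
 \eta_*(H)=\int_0^\pi x^{2H-2}\cos x\,dx\Big/\int_0^\pi x^{2H-2}\sin x\,dx .
\]
Then $\eta_*(H)<|\tan(\pi H)|$. If $|\eta|>\eta_*(H)$, the circulant matrix of size $2m+1$ built from the lags $|\tau|\le m$ of \eqref{eq:fgn} has an eigenvalue below $-cm^{2H-1}$, for some $c>0$ and all large $m$.

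\noindent(ii) There is an absolutely continuous scalar spectral measure with $\log f\in L^1(\T)$ such that, for some $c>0$ and all large $n$, every non-negative circulant matrix with top left corner $\bG$ has size at least $\exp(cn^{1/6})$.
\end{proposition}

The matrix in (i) is the one used by \citet{CP}. Its validity at the maximal value of $\eta$, suggested in their Section 5.1.2, therefore fails for large $m$ whenever $H>1/2$.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

The first lemma lists the published results used in the preparation stage.

\begin{lemma}\label{lem:cited}
(i) Expanding a product of $m$ linear factors, evaluating a polynomial of degree $m$ at $m$ points, interpolating at $m$ points and multiplying by a transposed Vandermonde matrix of order $m$ each take $\cO(m\log^2m)$ operations. Inverting a power series to $m$ terms takes $\cO(m\log m)$ operations \citep[Chapters 2--3]{Pan01}.

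\noindent(ii) For a positive definite block Toeplitz matrix with $n$ blocks of fixed size per row, the determinant and the first and last block rows of the inverse can be computed in $\cO(n\log^2n)$ operations (\citealp{BA}; \citealp[Chapter 5]{Pan01}).

\noindent(iii) If a polynomial of degree $N$ has its zeros in the closed unit disc, they can all be approximated, with multiplicities, within $2^{-B}$, $B\ge N$, in $\cO\{N\log^2N(\log^2N+\log B)\}$ operations \citep{Pan02}.
\end{lemma}

The second lemma contains inequalities of Bernstein and Nikolskii type.

\begin{lemma}\label{lem:growth}
Let $\chi$ be a chart and $u(z)=T^{-1/2}v(z)$. Then $u\circ\chi$ is analytic on the strip $|\im\varphi|\le1/4$, where
\[
 |u(\chi(\varphi))|\le\sqrt{280n}\;e^{4n|\im\varphi|}.
\]
\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree less than $n$ with $\max_\R|P\circ\chi|=1$. We claim that
\begin{equation}\label{eq:bern}
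 |P(\chi(\varphi))|\le e^{4n|\im\varphi|},\qquad|\im\varphi|\le1/4 .
\end{equation}
For $\chi(\varphi)=e^{\ii\varphi}$, this follows from the maximum principle. For \eqref{eq:chart}, $P\circ\chi$ is a rational function of $w=e^{\ii\varphi}$, invariant under $w\mapsto1/w$. Its only possible pole in the closed unit disc is $\ii s$, where $s>0$ solves $1/s-s=2/\beta$. Thus $s\le\sqrt2-1<1/2$, and the pole has order less than $n$. Let $B(w)=(w-\ii s)/(1+\ii sw)$. The maximum principle gives $|P\circ\chi|\le|B|^{-n}$ in the disc. For $e^{-1/4}\le|w|\le1$,
\[
 |B(w)|\ge\frac{|w|-1/2}{1-|w|/2}\ge|w|^4 .
\]
The last inequality is an equality at $|w|=1$, and the logarithm of the fraction has derivative less than $4$ with respect to $\log|w|$ in this range. This proves \eqref{eq:bern}.

Cauchy's estimate on discs of radius $1/(4n)$ now gives $|(P\circ\chi)'|\le4en\le11n$ on $\R$. Hence $|P\circ\chi|\ge1/2$ on an interval of length $1/(11n)$, and $\int|P|^2d\omega\ge1/(88\pi n)\ge1/(280n)$. For a unit vector $y$, the polynomial $y^*u$ has norm one in $L^2(\omega)$, so it is bounded by $\sqrt{280n}$ on $\chi(\R)$. Apply \eqref{eq:bern} to it and take the supremum over $y$.
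\end{proof}

The third lemma shows that few frequencies fall far from the spectrum.

\begin{lemma}\label{lem:gap}
Assume \eqref{eq:sand}, with $\mu$ carried by a finite union of arcs $K\ne\T$. In each component of $\T\setminus K$, at most $d$ of the $\zeta_j$ are at distance greater than $C_Kn^{-3}$ from $K$.
\end{lemma}

\begin{proof}
Let the component have midpoint $z_1$ and half-length $\theta_0\in(0,\pi)$. The function $g(z)=\re(z_1\bar z)-\cos\theta_0$ is non-positive on $K$. It is positive on the component, with simple zeros at its ends. It suffices to show that $g(\zeta_j)>4n^{-3}$ for at most $d$ indices.

For $y=(y_0,\dots,y_{n-1})\in(\C^d)^n$, put $P_y(z)=\sum_t\bar z^ty_t$ and $c_j=a_j^*P_y(\zeta_j)$. Then $\sum_j|c_j|^2=y^*\bG'y$, so $y\mapsto c$ is a bijection of $\C^N$. If $y_{n-1}=0$, let $y^+=(0,y_0,\dots,y_{n-2})$. We have $(y^+)^*\bG y^+=y^*\bG y$ and
\[
 \re(z_1y^*\bG y^+)-\cos\theta_0\,y^*\bG y=\int g\,P_y^*\,d\mu\,P_y\le0 .
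\]
Since $0\preceq\bG-\bG'\preceq n^{-3}\bG$, the Cauchy--Schwarz inequality shows that replacing $\bG$ by $\bG'$ changes the left side by at most $2n^{-3}y^*\bG y$. Therefore
\[
 \sum_jg(\zeta_j)|c_j|^2\le4n^{-3}\sum_j|c_j|^2
\]
on a subspace of codimension $d$. Any $d+1$ indices support a non-zero vector $c$ of this subspace, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec}}

Since $\tr\bG=N$, we have $\det\bG\le1$, and the product of any $N-1$ eigenvalues is at most $\{N/(N-1)\}^{N-1}<3$. Put $\delta=\det\bG/(6n^3)$. Then
\begin{equation}\label{eq:delta}
 2\delta\bI\preceq n^{-3}\bG ,
\end{equation}
and $\bG_\delta=\bG-\delta\bI$ is positive definite.

\smallskip\noindent\emph{The exact frequencies.}
Let $X(0),\dots,X(n-1)$ have covariance $\bG_\delta$. Their coordinates span a Hilbert space of dimension $N$. Let $\sum_tA_tX(t)$ be orthogonal to $X(0),\dots,X(n-2)$, and let $\sum_tB_tX(t)$ be orthogonal to $X(1),\dots,X(n-1)$, both with covariance $\bI_d$. The $A_t$ and $B_t$ are the last and first block rows of $\bG_\delta^{-1}$, normalized by $d\times d$ Cholesky factors, and $A_{n-1}$ is invertible. Define a unitary operator $V$, coordinate by coordinate, by
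\[
 VX(t)=X(t+1)\quad(t\le n-2),\qquad V\sum_tA_tX(t)=\sum_tB_tX(t).
\]
Let $e_1,\dots,e_N$ be an orthonormal eigenbasis, with eigenvalues $z_j\in\T$, and write $X(0)=\sum_ja_je_j$. Set $X(t)=V^tX(0)=\sum_jz_j^ta_je_j$ for all $t\ge0$. Then
\[
 \bG_\delta=\sum_{j=1}^Nv(z_j)v(z_j)^*\otimes a_ja_j^*,\qquad\sum_j|a_j|^2\le d .
\]
Let $D(z)=\sum_{t<n}(zA_t-B_t)z^t=\sum_{t\le n}D_tz^t$. By construction, $\sum_tD_tX(t+\tau)=0$ for $\tau\ge0$. Thus $V$ is represented by a block companion matrix, and the $z_j$ are the zeros of $\det D$. The same relation shows that
\[
 \Phi(z)=\sum_{\tau\ge0}\E\{X(\tau)X(0)^*\}z^\tau=\sum_j\frac{a_ja_j^*}{1-z_jz}
\]
becomes a polynomial of degree less than $n$ when multiplied on the left by $z^nD(1/z)$. This polynomial is obtained from the entries of $\bG_\delta$ by one truncated product. The matrix $z^nD(1/z)$ is invertible for $|z|<1$. By Lemma~\ref{lem:cited}(i)--(ii), we can therefore compute $\det D$, and evaluate $\Phi$ at any $N$ points of the open disc, in $\cO(n\log^2n)$ operations.

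\smallskip\noindent\emph{The computed frequencies.}
Put $\vartheta=\delta/(5N^2)$. By Lemma~\ref{lem:cited}(iii) and radial projection, compute $\tilde z_j\in\T$ with $|\tilde z_j-z_j|\le\vartheta^{2N+4}$. Here $\log B=\cO\{\log n+\log\log(3/\det\bG)\}$, which gives the announced cost.

Sort the $\tilde z_j$ around the circle, and sort the $N$ distances between consecutive points. For some $l\in\{1,\dots,N+1\}$, none of these distances lies in $(\vartheta^{2l+2},\vartheta^{2l}]$. Join consecutive points at distance at most $\vartheta^{2l+2}$. The resulting clusters have diameter at most $(N-1)\vartheta^{2l+2}$ and are more than $\vartheta^{2l}$ apart. Let $S$ contain one point of each cluster, and let $\zeta_j$ be the point representing $\tilde z_j$. With $s=\vartheta^{2l+1}$,
\begin{equation}\label{eq:clusters}
 |z_j-\zeta_j|\le N\vartheta s,\qquad|z_j-\zeta|\ge s/(2\vartheta)\quad\text{for }\zeta\in S\setminus\{\zeta_j\}.
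\end{equation}

\noindent\emph{The weights.}
For $\zeta\in S$ and $z=(1-s)\bar\zeta$, compute
\[
 W_\zeta=\frac{s}{2-s}\{\Phi(z)+\Phi(z)^*-\Phi(0)\}
 =\sum_j\frac{s^2}{s^2+(1-s)|\zeta-z_j|^2}\,a_ja_j^*\succeq0,
\]
and a factorization $W_\zeta=L_\zeta L_\zeta^*$. By \eqref{eq:clusters}, the fraction in the sum is within $N^2\vartheta^2$ of $1$ if $\zeta=\zeta_j$, and is at most $8\vartheta^2$ otherwise. Hence
\[
 \sum_{\zeta\in S}\Big\|W_\zeta-\sum_{j:\zeta_j=\zeta}a_ja_j^*\Big\|\le d(N^2+8N)\vartheta^2\le5dN^2\vartheta^2 .
\]
Also $|z_j^\tau-\zeta_j^\tau|\le N^2\vartheta^2$ for $|\tau|<n$. Let $\bG''=\sum_\zeta v(\zeta)v(\zeta)^*\otimes W_\zeta$, which is computed by Lemma~\ref{lem:cited}(i). Each block of $\bG'-\bG_\delta$ and of $\bG''-\bG_\delta$ has norm at most
\[
 6dN^2\vartheta^2\le\delta/(2n-1).
\]
It follows that $\|\bG'-\bG_\delta\|\le\delta$, so $\bG-2\delta\bI\preceq\bG'\preceq\bG$. With \eqref{eq:delta}, this proves \eqref{eq:sand}.

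Finally, set $\mathbf R=\bG-\bG''=\delta\bI+(\bG_\delta-\bG'')$, with blocks $R(\tau)$. Embed it in a block circulant matrix with $M\ge2n-1$ blocks per row, padding with zeros. The Fourier transform reduces this matrix to the Hermitian blocks $\sum_{|\tau|<n}R(\tau)w^{-\tau}$, $w^M=1$. Each is within $\delta$ of $\delta\bI_d$ in norm, and so is non-negative. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $\varphi_l=2\pi l/m$, and write the zeros as $e^{\ii\theta_j}$, with $\varphi_j<\theta_j<\varphi_{j+1}$ for $0\le j<m$. The function
\[
 F(\theta)=\prod_j\sin\frac{\theta-\theta_j}2\Big/\prod_l\sin\frac{\theta-\varphi_l}2
\]
equals $\psi(z)/(z^m-1)$, $z=e^{\ii\theta}$, up to a constant of modulus one. Since $\cot\{(\theta-\varphi_l)/2\}=\ii(z+w_l)/(z-w_l)$, its partial fraction expansion is
\[
 F(\theta)=c-\sum_lb_l\cot\frac{\theta-\varphi_l}2,\qquad
 b_l=-\frac{\prod_j\sin\{(\varphi_l-\theta_j)/2\}}{\prod_{l'\ne l}\sin\{(\varphi_l-\varphi_{l'})/2\}} .
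\]
The numerator has $m-l$ negative factors and the denominator has $m-l-1$. So $b_l>0$, and taking moduli gives $b_l=|\psi(w_l)|/(2m)$.

Put $\sigma_{jl}=\sin\{(\theta_j-\varphi_l)/2\}$. For $j\ne j'$,
\begin{equation}\label{eq:orth}
 0=F(\theta_j)-F(\theta_{j'})=\sin\frac{\theta_j-\theta_{j'}}2\,\sum_l\frac{b_l}{\sigma_{jl}\sigma_{j'l}},
\end{equation}
so the last sum vanishes. With $\zeta=e^{\ii\theta_j}$, we also have
\begin{equation}\label{eq:norm}
 \sum_l\frac{b_l}{\sigma_{jl}^2}=2F'(\theta_j)=\frac{2|\psi'(\zeta)|}{|\zeta^m-1|}.
\end{equation}
Summing a geometric series gives
\[
 \widehat Y(\zeta)=\frac{(1-\zeta^{-m})e^{\ii\theta_j/2}}{2\ii}\sum_l\frac{\sqrt{2mb_l}}{\sigma_{jl}}\,e^{-\ii\varphi_l/2}U_l .
\]
These variables are jointly circular normal. They are uncorrelated by \eqref{eq:orth}, hence independent, and \eqref{eq:norm} gives their variances. \qed

\subsection{Proof of Proposition~\ref{prop:tools}}

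(i) Multiply the truncated series by $Q$ modulo $z^m$ to obtain $P$. Then multiply $P$ by the stored expansion of $1/Q$ modulo $z^L$.

(ii) The sequence has order $m$, with $Q=\prod_\zeta(1-\zeta z)$. Let $\sum_{u<m}q_uz^u$ take the value $c_\zeta$ at each $\zeta$. Then $\sum_\zeta c_\zeta x_\zeta\zeta^t=\sum_uq_uy(t+u)$, which is a convolution once $2m$ terms have been obtained from (i). For $\varrho(z)=z^2$, the new sequence is $y(2t)$. A M\"obius map with no pole on the set is composed of dilations, translations, and at most one inversion, applied to non-zero points. A dilation multiplies $y(t)$ by $c^t$. A translation is a convolution, because
\[
 \frac1{t!}\sum_\zeta x_\zeta(\zeta+c)^t=\sum_{u\le t}\frac{y(u)}{u!}\,\frac{c^{t-u}}{(t-u)!}.
\]
For the inversion, insert $c_\zeta=\zeta^{1-m}$ and reverse the first $m$ terms.

(iii) The product of the denominators $Q_i$ is a denominator for the sum. Compute the numerators $P_i$ as in (i). Write $1/Q_i=\sum_{j<b}z^{jm}Q_{ij}$ modulo $z^{bm}$, with $\deg Q_{ij}<m$. The required series is
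\[
 \sum_{j<b}z^{jm}\sum_iP_iQ_{ij}\pmod{z^{bm}}.
\]
The transforms of length $2m$ of the $Q_{ij}$ are stored. We need $b$ transforms for the $P_i$, then $\cO(b^2m)$ products and additions, and $b$ inverse transforms.

By Lemma~\ref{lem:cited}(i), the constants for (i), (ii) and (iii) are prepared in $\cO(L\log2L)$, $\cO(m\log^22m)$ and $\cO(b^2m\log bm)$ operations, respectively. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Different groups, the $d$ draws within a group, the exceptional points and $Z_0$ use disjoint sets of inputs. By Proposition~\ref{prop:noise}, the $\boldsymbol\xi_\zeta$ are therefore independent and standard. The output is \eqref{eq:target}, whose covariance is $\bG$ by \eqref{eq:dec}. There are at most $d(Gm+r+4n)$ inputs.

Step 2 and the insertion of the $L_\zeta$ have size $(Gm,Gm)$. Add zero sequences to make $G$ a power of two. The additions then form a tree with $\cO(\Lambda)$ levels and branching factor $b$, or a smaller power of two at the root. At each level the orders add up to at most $2Gm$, so the level has size $(n,bn)$. The exceptional points form a binary tree with $\cO(\log n)$ levels. Each level takes $\cO(r\log n)$ operations, FFTs included, and we count them all as other operations. The final extensions and $Z_0$ have size $(n,n)$.

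In the preparation, points are located in their cells by bisection. For each group, $\psi$, the $s_\zeta$ and the filter \eqref{eq:filter} take $\cO(m\log^22m)$ operations, by Lemma~\ref{lem:cited}(i). Summing the bounds at the end of the previous proof completes the count. \qed

\subsection{Proof of Proposition~\ref{prop:crowd}}

Let $u=T^{-1/2}v$ and $\widetilde\bG=(T^{-1/2}\otimes\bI_d)\bG(T^{-1/2}\otimes\bI_d)$. Then $\nu(p)$ counts eigenvalues of $\widetilde\bG$. Let $\mathbf X$ be the \emph{square} matrix with columns $u(\zeta_j)\otimes a_j$. By \eqref{eq:sand}, $\widetilde\bG\preceq2\mathbf X\mathbf X^*$ and $\sum_j|a_j|^2\le d$.

Let $t_i\in\R$ be the center of the disc attached to $I_i$. For $\zeta_j\in I_i$, choose $\varphi_j$ with $\zeta_j=\chi(\varphi_j)$ and $|\varphi_j-t_i|\le\rho$. Consider the vectors $c\in\C^N$ such that $c_j=0$ when $\zeta_j\notin\bigcup_iI_i$, and
\begin{equation}\label{eq:mom}
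 \sum_{j:\zeta_j\in I_i}c_j(\varphi_j-t_i)^la_j=0\qquad\text{for all }i\text{ and }0\le l<p .
\end{equation}
There are $pd$ scalar conditions for each $i$. So these vectors form a space whose dimension $\Delta$ is at least the sum in the statement.

By Lemma~\ref{lem:growth}, $|u\circ\chi|\le\sqrt{280n}\,e^{16n\rho}$ on the disc with center $t_i$ and radius $4\rho$. By Cauchy's estimates, the Taylor polynomial of degree $p-1$ at $t_i$ approximates $u(\chi(\varphi_j))$ within
\[
 \tfrac43\,4^{-p}\sqrt{280n}\,e^{16n\rho}\le\sqrt{280n}\,e^{-p},
\]
where we used $p\ge45n\rho$ and $n\rho\ge1$. By \eqref{eq:mom}, the Taylor polynomials contribute nothing to $\mathbf Xc$. Hence
\[
 |\mathbf Xc|\le\sqrt{280n}\,e^{-p}\sum_j|c_j||a_j|\le\sqrt{280N}\,e^{-p}|c| .
\]
By the min--max principle, $\mathbf X^*\mathbf X$ has at least $\Delta$ eigenvalues not exceeding $280Ne^{-2p}$, and so has $\mathbf X\mathbf X^*$. Thus $\widetilde\bG$ has at least $\Delta$ eigenvalues not exceeding $560Ne^{-2p}\le e^{-p}$. \qed

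\subsection{Proof of Proposition~\ref{prop:level}}

Let $\lambda(\theta)$ be the smallest eigenvalue of $f(\theta)$. We have $\lambda\ge\det f/(\tr f)^{d-1}$, and $\tr f$ is integrable. By (S), the negative part of $\log\lambda$ is in $L^\alpha(K)$. So the subset of $K$ where $\lambda<e^{-p/2}$ has length $\cO(p^{-\alpha})$.

For the chart $e^{\ii\varphi}$, put $g=\lambda$. For \eqref{eq:chart}, put $g=\lambda\beta\sin(\varphi)/2$ at the point $\chi(\varphi)$, $0<\varphi<\pi$, and note that $|d\theta/d\varphi|\ge\beta\sin\varphi$. In both cases $d\mu\succeq g\,\bI_d\,d\omega$. The density of $\omega$ has at worst inverse square root singularities at two points, so a set of length $\ell$ has $\omega$-measure $\cO(\ell^{1/2})$. The set where $\beta\sin\varphi<4e^{-p/2}$ has $\omega$-measure $\cO(e^{-p/2})$. Consequently $\mathcal E=\{g<2e^{-p}\}$ satisfies $\omega(\mathcal E)=\cO(p^{-\alpha/2})$.

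Let $y_1,\dots,y_{\nu(p)}$ be orthonormal eigenvectors of $\widetilde\bG$ with eigenvalues at most $e^{-p}$, and put $P_i(z)=\{u(z)^*\otimes\bI_d\}y_i$. Then
\[
 \int|P_i|^2d\omega=1,\qquad\int g|P_i|^2d\omega\le y_i^*\widetilde\bG y_i\le e^{-p},
\]
so $\int_{\mathcal E}|P_i|^2d\omega\ge1/2$. By Bessel's inequality and Lemma~\ref{lem:growth}, $\sum_i|P_i|^2\le d|u|^2\le280N$ on $\chi(\R)$. Therefore $\nu(p)\le560N\omega(\mathcal E)$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:unif}}

Under (S), there is $c>0$ with $f\succeq c\bI_d$ on a set of positive length. Let $\omega_0$ be the uniform probability on this set, and $T_0=\int vv^*d\omega_0$. The integral $\int\log|z-a|\,d\omega_0(z)$ is bounded below, uniformly in $a\in\C$. By Jensen's inequality, $\int|P|^2d\omega_0\ge e^{-Cl}$ for every monic polynomial $P$ of degree $l$. Gram--Schmidt orthogonalization gives $\det T_0\ge e^{-Cn^2}$. As $\bG\succeq c'T_0\otimes\bI_d$, the matrix $\bG$ is positive definite and $\det\bG\ge e^{-C'n^2}$. The normalization $\gamma(0)=\bI_d$ preserves (S). Thus, in Theorem~\ref{thm:main}, Step 0 takes $\cO(n\log^4n)$ operations.

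Bounded values of $n$ are handled by Cholesky factorization, so let $n$ be large. We use {\sc Algorithm 2} in Theorem~\ref{thm:main} when $K\ne\T$, and {\sc Algorithm 1} otherwise. To each power of two $m\le n$, associate
\[
 p=\lceil142n/m\rceil,\qquad k=pd .
\]
Then $G=\cO(n/m)$. Call $m$ \emph{good} if it leaves at most $N/\log^2n$ exceptional points. In Theorem~\ref{thm:main}, put $A=6/\alpha$. We claim that the largest power of two $m\le n/\log^An$ is good.

For this $m$, we have $\log^An<p=\cO(\log^An)$. Proposition~\ref{prop:crowd} applies with $\rho=\pi/m$, because $45\pi<142$. In each chart, the points of $S$ that lie in an open cell and are not kept number at most $\nu(p)$. For {\sc Algorithm 1}, these are all the exceptional points. In Theorem~\ref{thm:unif}, $\nu(p)\le N/\log^2n$ by assumption. In Theorem~\ref{thm:main}, $\nu(p)=\cO(n/\log^3n)$ by Proposition~\ref{prop:level}.

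For {\sc Algorithm 2}, we must also count the points that are interior to no arc. For each chart, the sets $\chi(\ii[0,\rho])$ and $\chi(\pi+\ii[0,\rho])$ contain the two ends of the arc and prolong it by a length at least $c\rho^2\ge cn^{-2}$. By Proposition~\ref{prop:crowd}, each of these sets contains at most $pd+\nu(p)$ points of $S$. By Lemma~\ref{lem:gap}, for large $n$, only $d$ points per component of $\T\setminus K$ can lie outside all of them. The total number of exceptional points is again $\cO(n/\log^3n)$, and the claim follows.

The preparation tries all powers of two $m\le n$, in $\cO(n\log^2n)$ operations, and keeps the largest good one. It does not need to know $\alpha$. By the claim, $G=\cO(\log^An)$. Let $b$ be the smallest power of two with $b\ge\max(2,\log^\varepsilon n)$. Then $\Lambda=\cO(1)$ and $r\log^2n\le N$. Proposition~\ref{prop:exact} gives both theorems. \qed

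\subsection{Proof of Proposition~\ref{prop:opt}}

Running a linear sampler backwards, with conjugated constants, evaluates $x\mapsto\bF^*x$ in $\cO(c_n+n)$ operations. So $x\mapsto\bG x$ has the same order of cost. Let $\mathbf B=(e^{\ii\pi(s-t)^2/n})_{0\le s,t<n}$. The matrices $\bI+\re(\mathbf B)/(2n)$ and $\bI+\im(\mathbf B)/(2n)$ are real, symmetric and Toeplitz, with eigenvalues in $[1/2,3/2]$. Hence $\mathbf B$ can be applied in $\cO(c_n+n)$ operations. As observed by \citet{Bl}, the identity $-2st=(s-t)^2-s^2-t^2$ expresses the Fourier matrix as $\mathbf B$ multiplied on both sides by a diagonal matrix. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

(i) Put $a=2-2H\in(0,1)$ and $J(\eta)=\int_0^\pi x^{-a}(\cos x-\eta\sin x)\,dx$. The function $J$ is decreasing and vanishes at $\eta_*(H)$. One of the eigenvalues at the frequencies $\pm2\pi/(2m+1)$ is
\[
 \gamma(0)+2\sum_{j=1}^m\re\gamma(j)\left(\cos\frac{2\pi j}{2m+1}-|\eta|\sin\frac{2\pi j}{2m+1}\right).
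\]
We have $\re\gamma(j)\sim2H(2H-1)\sigma^2j^{-a}$. By dominated convergence, this eigenvalue divided by $m^{1-a}$ tends to a positive multiple of $J(|\eta|)$.

It remains to show that $J(\eta_0)<0$ for $\eta_0=|\tan(\pi H)|=\tan(\pi a/2)$. Writing $\Gamma(a)x^{-a}=\int_0^\infty s^{a-1}e^{-sx}ds$ gives
\[
 \Gamma(a)J(\eta_0)=\int_0^\infty(1+e^{-\pi s})\frac{s^{a-1}(s-\eta_0)}{1+s^2}\,ds .
\]
Without the factor $1+e^{-\pi s}$, the integral equals $\pi/\{2\cos(\pi a/2)\}-\eta_0\pi/\{2\sin(\pi a/2)\}=0$. We may thus replace this factor by $e^{-\pi s}-e^{-\pi\eta_0}$. The integrand is then negative for all $s\ne\eta_0$.

(ii) Let $\theta_l=\pi\sqrt2\,2^{-l}$ and $\delta_l=\exp(-2^{l/2})$. On $[-\pi,\pi]$, put
\[
 f(\theta)=\exp(-|\theta|^{-1/2})+\sum_{l\ge10}2^{-l}\delta_l^{-1}\mathbf 1(|\theta-\theta_l|\le\delta_l).
\]
Both $f$ and $\log f$ are integrable. For large $n$, choose $l$ with $8^l\le n<8^{l+1}$. Set $\zeta=e^{\ii\theta_l}$ and $P(z)=\{(z+\zeta)/2\}^{n-2}$. On the $l$th bump, $|P|^2\ge1/2$, so $\int|P|^2f\,d\theta\ge2^{-l}$. Where $|\theta-\theta_l|\ge\theta_l/4$, we have $|P|^2\le\exp(-c2^l)$. On the remaining interval, only the $l$th bump is present, and the first term of $f$ is at most $\exp(-c2^{l/2})$. Decreasing $c$ if necessary, we obtain
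\[
 \int|z-\zeta|^2|P|^2d\mu\le\exp(-c2^{l/2})\int|P|^2d\mu .
\]
A non-negative circulant embedding of size $M$ defines a positive measure on the $M$th roots of unity, with the same moments as $\mu$ up to order $n-1$. The last inequality also holds for this measure. So some $M$th root of unity is within $\exp(-c2^{l/2}/2)$ of $\zeta$. On the other hand, $|M\sqrt2-i|\ge1/(4M)$ for every integer $i$, whence
\[
 \left|\frac{\theta_l}{2\pi}-\frac jM\right|\ge\frac1{2^{l+3}M^2},\qquad j\in\Z .
\]
Since $2^{l/2}\ge(n/8)^{1/6}$, the two bounds give $M\ge\exp(c'n^{1/6})$. \qed

\end{document}
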